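# Sharp Safeguards for the Generalized Conjugate Gradient Method under Strong Wolfe Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Storey proved that their generalized conjugate gradient method gives $\liminf\|g_k\|=0$ for a twice continuously differentiable function with a bounded level set. Under strong Wolfe line search, their theorem requires a determinant test and a curvature ratio test, with tolerances $r_k$ such that $\sum 1/(1+r_k^2)=\infty$. We show that, under this line search, the determinant need only be positive and $\sum 1/(1+r_k)=\infty$ suffices. Suppose further that the coefficients are computed from the Hessian and that $f$ has Hölder smoothness of order $\mu$, where $2\le\mu\le4$, or $2\le\mu\le6$ for convex $f$. Then $\sum(1+r_k)^{-\mu/(2\mu-2)}=\infty$ is necessary and sufficient to guarantee convergence. The final exponents, $2/3$ and $3/5$, cannot be lowered even for infinitely differentiable functions. For analytic functions and Wolfe steps with zero final slope, the ratio test can be omitted in two variables, but not in three.

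**Key Words.** Unconstrained optimization, generalized conjugate gradient method, global convergence, restart tests, inexact line search.

## 1. Introduction

The generalized conjugate gradient method of Liu and Storey (Ref. 1) obtains each search direction by minimizing a quadratic model on a plane. It restarts when the model is badly conditioned. This paper determines how much ill-conditioning can be accepted without losing global convergence.

Let $f$ be twice continuously differentiable on $R^n$, $n\ge2$, and let the level set

$$L=\{x: f(x)\le f(x_1)\}\tag{1}$$

be bounded. Write $g_k=f'(x_k)$ and $H_k=f''(x_k)$, and assume that $g_k\ne0$ for all $k$. The iteration is

$$x_{k+1}=x_k+a_ks_k,\qquad a_k>0.\tag{2}$$

For $k=1$ and at every restart, $s_k=-g_k$. Otherwise,

$$s_k=[(u_kg_k^Ts_{k-1}-t_kg_k^Tg_k)g_k+(u_kg_k^Tg_k-v_kg_k^Ts_{k-1})s_{k-1}]/w_k,\tag{3}$$

where

$$t_k>0,\qquad v_k>0,\qquad w_k=t_kv_k-u_k^2>0.\tag{4}$$

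The basic choice of coefficients is

$$t_k=s_{k-1}^TH_ks_{k-1},\qquad u_k=g_k^TH_ks_{k-1},\qquad v_k=g_k^TH_kg_k.\tag{5}$$

With (5), the vector (3) is a multiple of Daniel's direction (Ref. 2) if $g_k^Ts_{k-1}=0$, and it is the Newton direction if $n=2$.

Theorem 2.1 of Ref. 1 allows any coefficients that satisfy (4) and the two tests

$$1-u_k^2/(t_kv_k)\ge1/(4r_k),\tag{6}$$

$$\rho_k:=(v_k/\|g_k\|^2)/(t_k/\|s_{k-1}\|^2)\le r_k.\tag{7}$$

We put $\rho_k=0$ for $k=1$ and at restarts. If the line search satisfies

$$f(x_k)-f(x_{k+1})\ge p_k(g_k^Ts_k)^2/\|s_k\|^2,\qquad p_k>0,\tag{8}$$

and if $\sum p_k/(1+r_k^2)=\infty$, that theorem gives

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{9}$$

It gives $g_k\to0$ if $\liminf p_k/(1+r_k^2)>0$. In Ref. 1, condition (8) is obtained with constant $p_k$ from exact line search or from the strong Wolfe conditions

$$|g_{k+1}^Ts_k|\le c_1|g_k^Ts_k|,\qquad 0\le c_1<1,\tag{10}$$

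$$f(x_{k+1})\le f(x_k)+c_2a_kg_k^Ts_k,\qquad c_2>0.\tag{11}$$

Both searches satisfy (10). Our results use (10), which the theorem of Ref. 1 does not itself assume.

Much of the later work, beginning with Yuan and Stoer (Ref. 3), restricts the coefficients by a secant equation; see Refs. 4 and 5. For general coefficients, Lapucci et al. (Ref. 6) prove convergence and an $O(\epsilon^{-2})$ complexity bound with Armijo line search. Their condition keeps both eigenvalues of the scaled $2\times2$ model in a fixed compact subinterval of $(0,\infty)$, which implies (6) and (7) with constant $r_k$. The arguments of Refs. 1 and 6 bound the angle between $s_k$ and $-g_k$, in the manner of Zoutendijk (Ref. 7). In the opposite direction, Mascarenhas (Ref. 8) and Jarre and Toint (Ref. 9) show that Newton's method with line search can fail without a safeguard. To our knowledge, the boundary between these positive and negative results has not been located.

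To describe this boundary, let $\mathcal F_2=C^2$ and $\mathcal F_\infty=C^\infty$. For $\mu=m+\nu$, with an integer $m\ge2$ and $0<\nu\le1$, let $\mathcal F_\mu$ consist of the functions whose $m$th derivative is locally Hölder continuous with exponent $\nu$. Put

$$\kappa(\mu)=\mu/(2\mu-2).$$

We remove (6) and lower the exponent of $r_k$ from 2 to 1. Under (5), we lower it to $\kappa(\min\{\mu,4\})$, and to $\kappa(\min\{\mu,6\})$ for convex $f$. For $r_k=k^\alpha$ and line search (10), (11), the results are as follows.

| Source | Coefficients | Function | Tests besides (4) | (9) is guaranteed for |
|---|---|---|---|---|
| Ref. 1 | arbitrary | $\mathcal F_2$ | (6), (7) | $\alpha\le1/2$ |
| this paper | arbitrary | $\mathcal F_2$ | (7) | $\alpha\le1$ |
| this paper | (5) | $\mathcal F_\mu$ | (7) | $\alpha\le2-2/\min\{\mu,4\}$ |
| this paper | (5) | convex, $\mathcal F_\mu$ | (7) | $\alpha\le2-2/\min\{\mu,6\}$ |

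Section 4 shows that none of the last three ranges can be enlarged, for any $2\le\mu\le\infty$.

## 2. Generalized Conjugate Gradient Method

We use the notation

$$d_k=s_k/\|s_k\|,\qquad z_k=-g_k^Td_k,\qquad q_k=g_k^Td_{k-1},\qquad \ell_k=\|x_{k+1}-x_k\|.$$

Thus (10) says that $|q_{k+1}|\le c_1z_k$. Let $\Delta=f(x_1)-\min f$, and let $\Lambda$ bound $\|f''\|$ on the convex hull of $L$.

Without (6), $s_k$ can be almost orthogonal to $g_k$ even when $\rho_k$ is moderate. The first lemma shows that $|q_k|$ is then large, so the preceding step was a good one. The device of treating two consecutive steps together by means of (10) comes from Dai et al. (Ref. 10).

**Lemma 2.1.** If (3) and (4) hold, then $z_k>0$ and

$$\|g_k\|\le\sqrt{1+\rho_k}\,(z_k+|q_k|).\tag{12}$$

**Proof.** Put $e=g_k/\|g_k\|$ and

$$t=\frac{t_k}{\|s_{k-1}\|^2},\quad u=\frac{u_k}{\|g_k\|\|s_{k-1}\|},\quad v=\frac{v_k}{\|g_k\|^2},\quad q=\frac{q_k}{\|g_k\|},\quad N=t-2uq+vq^2.$$

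By (3), $s_k$ is a positive multiple of

$$y=-Ne+(u-vq)(d_{k-1}-qe),$$

whose two terms are orthogonal. Also, $vN=(u-vq)^2+tv-u^2>(u-vq)^2$. Hence the angle $\theta$ between $s_k$ and $-g_k$ satisfies

$$\cos\theta=N/\|y\|>0,\qquad \sin\theta\le\sqrt{vN}/\|y\|.$$

Since $u^2<tv$, we have $N\ge(\sqrt t-\sqrt v|q|)^2$. Therefore,

$$\sqrt t\,\sin\theta\le(\sqrt N+\sqrt v|q|)\sin\theta\le\sqrt v(\cos\theta+|q|).$$

It follows that $1=\cos^2\theta+\sin^2\theta\le(1+v/t)(\cos\theta+|q|)^2$, which is (12). □

At a restart, $z_k=\|g_k\|$, so (12) holds there too.

Next, we show that, under (5), small slopes force very small curvature along both search lines through $x_k$.

**Lemma 2.2.** If (3)–(5) hold and $x_k\in L$, then

$$0<d_k^TH_kd_k\le\frac{\Lambda z_k^2}{\|g_k\|^2},\qquad 0<d_{k-1}^TH_kd_{k-1}\le\frac{9\Lambda(z_k+|q_k|)^2}{\|g_k\|^2}.\tag{13}$$

**Proof.** By (4) and (5), $g_k$ and $s_{k-1}$ span a plane. Let $B$ be the operator on this plane given by $H_k$ followed by orthogonal projection. It is positive definite, and $\|B\|\le\Lambda$. Substitution in (3) gives

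$$g_k^TH_ks_k=-g_k^Tg_k,\qquad s_{k-1}^TH_ks_k=-s_{k-1}^Tg_k,\tag{14}$$

that is, $Bs_k=-g_k$. Hence

$$\|g_k\|^2\le\Lambda s_k^TBs_k=\Lambda z_k\|s_k\|,\qquad d_k^TH_kd_k=z_k/\|s_k\|,$$

and the first estimate follows.

Consider the line in the plane orthogonal to $g_k$. The vectors $d_k$ and $d_{k-1}$ make angles $\arcsin(z_k/\|g_k\|)$ and $\arcsin(|q_k|/\|g_k\|)$ with it. For one choice of sign, therefore,

$$\|d_{k-1}\pm d_k\|\le(\pi/2)(z_k+|q_k|)/\|g_k\|.$$

The triangle inequality for the norm $(d^TBd)^{1/2}$ now gives the second estimate, since $1+\pi/2<3$. □

We can now prove the convergence theorem.

**Theorem 2.1.** Let $f\in C^2(R^n)$, and let $L$ be bounded. Let each $s_k$ either equal $-g_k$ or satisfy (3) and (4), and let $r_k\ge\rho_k$. Then $g_k^Ts_k<0$, and the following statements hold.

(a) Suppose that (8) and (10) hold, and put $\bar p_k=\min\{p_{k-1},p_k\}$. Then

$$\sum_{k\ge2}\frac{\bar p_k\|g_k\|^2}{1+r_k}\le(1+c_1)^2\Delta.\tag{15}$$

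In particular, (9) holds if $\sum\bar p_k/(1+r_k)=\infty$, and $g_k\to0$ if $\liminf\bar p_k/(1+r_k)>0$.

(b) Suppose that (5), (10), and (11) hold. Let $f\in\mathcal F_\mu$, where either $2\le\mu\le4$, or $f$ is convex and $2\le\mu\le6$. Then (9) holds if

$$\sum_k(1+r_k)^{-\kappa(\mu)}=\infty.\tag{16}$$

(c) Suppose that $n=2$ and $f$ is real analytic. Let (5) hold, let (8) hold with constant $p_k$, and let $g_{k+1}^Ts_k=0$ for all $k$. Then (9) holds with no condition on $r_k$.

**Proof.** The descent property is contained in Lemma 2.1.

(a) By (12), (10), and the Cauchy–Schwarz inequality,

$$\|g_k\|^2/(1+r_k)\le(z_k+c_1z_{k-1})^2\le(1+c_1)(z_k^2+c_1z_{k-1}^2).$$

Multiply by $\bar p_k$ and sum. Since (8) gives $\sum p_kz_k^2\le\Delta$, we obtain (15).

(b) Put $K(a)=d_k^Tf''(x_k+ad_k)d_k$. By (10) and (11),

$$(1-c_1)z_k\le\int_0^{\ell_k}K(a)\,da\le\Lambda\ell_k,\qquad \sum_k\ell_kz_k\le\Delta/c_2.\tag{17}$$

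Thus (8) holds with $p_k=c_2(1-c_1)/\Lambda$, and $z_k\to0$. The case $\mu=2$ follows from (a).

Let $\mu>2$, and suppose that $\|g_k\|\ge\gamma>0$ for all $k$. Since $z_k\to0$, there are only finitely many restarts, and we consider only indices beyond them. Constants below do not depend on $k$.

First, we estimate the integral in (17) by the end values of $K$. On $[-\ell_k,2\ell_k]$, the function $K$ differs by $O(\ell_k^{\mu-2})$ from a Taylor polynomial. Its degree is at most 1 if $\mu\le4$, and at most 3 if $\mu\le6$.

For $\mu\le4$, we apply the trapezoidal rule, which is exact for degree 1. For convex $f$, we have $K\ge0$, so we may enlarge $[0,\ell_k]$ to the concentric interval of length $\sqrt3\,\ell_k$. The two-point Gauss rule on that interval is exact for degree 3. Its nodes are $0$ and $\ell_k$, and its weights are $\sqrt3\,\ell_k/2$. Since $K(0)$ and $K(\ell_k)$ are positive, both cases give

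$$\int_0^{\ell_k}K(a)\,da\le\ell_k[K(0)+K(\ell_k)]+O(\ell_k^{\mu-1}).$$

Now use (17), the first estimate in (13) at $x_k$, and the second at $x_{k+1}$. We obtain

$$z_k\le C\ell_k(z_k^2+z_{k+1}^2)+C\ell_k^{\mu-1}.\tag{18}$$

Secondly, one of the two terms on the right of (18) is at least $z_k/2$. If it is the second, then $z_k^{1/(\mu-1)}\le C'\ell_k$. With $\kappa=\kappa(\mu)$, this says that $z_k^{2\kappa}\le C'\ell_kz_k$. If it is the first, then

$$z_k^2\le2C\ell_kz_k(z_k^2+z_{k+1}^2).$$

Since $\ell_kz_k\to0$, this implies $z_k\le z_{k+1}/2$ for large $k$. As $2\kappa\ge1$, we have in either case

$$z_k^{2\kappa}\le C'\ell_kz_k+z_{k+1}^{2\kappa}/2,\qquad k\ge k_0.$$

Summing from $k_0$ to $M$ gives

$$\sum_{k=k_0}^Mz_k^{2\kappa}\le2C'\Delta/c_2+z_{M+1}^{2\kappa}.$$

Hence $\sum z_k^{2\kappa}<\infty$. Finally, (12) and (10) give $(1+r_k)^{-1/2}\le(z_k+z_{k-1})/\gamma$. The series in (16) therefore converges, a contradiction.

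(c) Suppose again that $\|g_k\|\ge\gamma>0$. By (8), $z_k\to0$, so the restarts cease and $H_k$ is positive definite for large $k$.

Where $f'(x)\ne0$, let $\Theta(x)\in R/\pi Z$ be the polar angle of $f'(x)$ modulo $\pi$. Locally, $\Theta$ is a real analytic function, and

$$\|\Theta'(x)\|=\|f''(x)\tau\|/\|f'(x)\|,$$

where $\tau$ is a unit vector orthogonal to $f'(x)$. At $x_k$, we may take $\tau=d_{k-1}$. Since $\|H_k\tau\|^2\le\Lambda\tau^TH_k\tau$ and $q_k=0$, (13) gives $\|\Theta'(x_k)\|=O(z_k)$. Also, $d_{k-1}\perp g_k$ and $d_k\perp g_{k+1}$, so

$$\operatorname{dist}(\Theta(x_k),\Theta(x_{k+1}))=\arcsin(z_k/\|g_k\|).\tag{19}$$

We use the Łojasiewicz inequality (Ref. 11): if $h$ is real analytic near $x^*$, there are $C>0$ and $\lambda>1$ such that $|h(x)-h(x^*)|\le C\|h'(x)\|^\lambda$ near $x^*$. Cover the compact set $\{x\in L:\|f'(x)\|\ge\gamma\}$ by finitely many such neighborhoods for $\Theta$. Let $V$ be the finite set of values of $\Theta$ at their centers. Then

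$$\operatorname{dist}(\Theta(x_k),V)=o(z_k).$$

The distance in (19) tends to zero, so the point of $V$ nearest to $\Theta(x_k)$ is eventually constant. Since $\|g_k\|$ is bounded, (19) now gives $z_k\le o(z_k)+o(z_{k+1})$. Hence $z_{k+1}\ge2z_k>0$ for all large $k$, which contradicts $z_k\to0$. □

For convex $f$, (9) implies that $f(x_k)$ decreases to $\min f$, and so $g_k\to0$.

The Łojasiewicz inequality is usually applied to $f$ itself, under an angle condition (Ref. 12). In (c), it is applied to the direction of the gradient, and it replaces the angle condition.

## 3. Algorithms

Choose $r>0$, $\alpha\ge0$, and $\epsilon>0$. The following algorithms correspond to Algorithms A1 and A2 of Ref. 1. They have no periodic restart, and the counter $k$ is never reset.

**Algorithm B1.**

Step 1. Start with $k=1$ and $s_1=-g_1$.

Step 2. Find $a_k$ satisfying (10) and (11), form $x_{k+1}$ by (2), and increase $k$ by one.

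Step 3. Stop if $\|g_k\|<\epsilon$.

Step 4. Compute $t_k,u_k,v_k$ from (5).

Step 5. If (4) holds and $\rho_k\le rk^\alpha$, compute $s_k$ from (3); otherwise, put $s_k=-g_k$. Return to Step 2.

**Algorithm B2.** Proceed as in Algorithm B1, but in Step 4 use any approximations to (5), such as gradient differences.

By Theorem 2.1, Algorithm B2 terminates if $\alpha\le1$. Algorithm B1 also terminates if $\alpha\le4/3$ and $f\in\mathcal F_3$, if $\alpha\le3/2$ and $f\in\mathcal F_4$, or if $\alpha\le5/3$ and $f\in\mathcal F_6$ is convex.

## 4. Discussion on Algorithms

First, take $\alpha=0$ and $p_k=p$. Then (15) gives

$$\min_{2\le k\le M+1}\|g_k\|^2\le(1+c_1)^2(1+r)\Delta/(pM).$$

The proof in Ref. 1 gives a bound proportional to $1+r^2$. The difference is large for the value suggested there, which is the reciprocal square root of the machine precision.

Secondly, we show that the conditions on $r_k$ for (9) cannot be relaxed. By a *failing run*, we mean an infinite sequence generated by (2)–(5) from $s_1=-g_1$, with no restart, such that:

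- $g_{k+1}^Ts_k=0$ for all $k$;
- (11) holds for some fixed $c_2>0$;
- $\inf_k\|g_k\|>0$.

Each step of such a run ends at a local minimizer on its search line. The minimizer is global when $f$ is convex.

**Theorem 4.1.** In each of the following cases, there is a function $f$ with bounded level sets that has a failing run with the stated properties.

(a) Given $2\le\mu<\infty$ and $r_k\ge0$ with $\sum(1+r_k)^{-\kappa(\mu)}<\infty$, we can have $n=2$, $f\in\mathcal F_\mu$ convex, and $\rho_k\le r_k$ for all large $k$.

(b) Given $\alpha>3/2$, we can have $n=2$, $f\in C^\infty$, and $\rho_k\le k^\alpha$ for all large $k$. If $\alpha>5/3$, then $f$ can also be convex.

(c) We can have $n=3$ and $f$ a polynomial.

Adding squares of further variables extends the examples to higher dimensions. Since finitely many $r_k$ do not affect (16), we obtain the following consequence.

**Corollary 4.1.** Fix $n\ge2$ and a sequence $r_k\ge0$. Consider the class $\mathcal F_\mu$ with $2\le\mu\le4$, or the convex functions in $\mathcal F_\mu$ with $2\le\mu\le6$. Then (16) is necessary and sufficient for (9) to hold for every function in the class with bounded $L$, all constants $c_1,c_2$, and every run with coefficients (5) that satisfies (10), (11), and $\rho_k\le r_k$ for all large $k$.

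As in Ref. 9, the planar examples make the Hessian nearly singular at the iterates. The additional task is to control the rate of degeneration and the smoothness of $f$ together. We do this with the next lemma. For a function $\psi$ of one variable, write

$$B_\psi(\xi,\xi')=\psi(\xi)-\psi(\xi')-\psi'(\xi')(\xi-\xi').$$

**Lemma 4.1.** Let $\psi,\phi\in C^2(R)$, with $\phi$ convex and $|\phi'|\le1/10$. Put

$$F(\xi,y)=\psi(\xi)+h^2/2,\qquad h=y+\phi(\xi).$$

For $k\ge2$, let $0<\eta_k\le1/10$, and let $I_k\subset[-1,1]$ be a closed interval on which $\phi'$ has a constant value $m_k$. Put

$$D_k=\operatorname{diam}(I_k\cup I_{k+1}),\qquad E_k=D_k(\eta_k+\eta_{k+1}+|m_{k+1}-m_k|).$$

Suppose that:

(i) $\eta_k/2\le(-1)^k\psi'\le\eta_k$ on $I_k$;

(ii) on $I_k$, $\psi''$ is strictly monotone and takes every value in $[0,\eta_k]$;

(iii) $I_{k+1}$ lies strictly to the left of $I_k$ for even $k$, and strictly to the right for odd $k$;

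(iv) $\sum E_k\le1/16$;

(v) $B_\psi+\frac34B_\phi\ge cE_k$ on $I_k\times I_{k+1}$, for a fixed $c>0$.

Then there is a bounded sequence $x_k$, $k\ge2$, on which $h\ge3/4$, $\|F'\|\ge3/4$, and $F''$ is positive definite. Each step is a positive multiple of the Newton direction of $F$, is orthogonal to the next gradient, and satisfies (11) with $c_2=c/2$. If $s_1$ is any nonzero vector orthogonal to $F'(x_2)$, then the coefficients (5) give

$$\rho_k\le16/\eta_k^2,\qquad k\ge2.\tag{20}$$

**Proof.** Take any points $\xi_k\in I_k$, and put

$$\delta_k=\xi_{k+1}-\xi_k,\qquad e_k=\delta_k\psi'(\xi_{k+1}),\qquad \beta_k=B_\phi(\xi_k,\xi_{k+1}).$$

Then $e_k>0$, $\beta_k\ge0$, and $e_k+\beta_k\le E_k$. Let $h_2=1$, and let $h_{k+1}$ be the larger root of

$$h_{k+1}(h_k-\beta_k-h_{k+1})=e_k.\tag{21}$$

If $h_k\ge3/4$, this root is real and exceeds $1/4$, so $0<h_k-h_{k+1}\le4E_k$. By (iv) and induction, $3/4\le h_k\le1$ for all $k$.

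Let $x_k=(\xi_k,h_k-\phi(\xi_k))^T$, $\mathbf e=(1,0)^T$, and $\mathbf n_k=(m_k,1)^T$. The gradient and Hessian of $F$ at $x_k$ are

$$g_k=\psi'(\xi_k)\mathbf e+h_k\mathbf n_k,\qquad H_k=\psi''(\xi_k)\mathbf e\mathbf e^T+\mathbf n_k\mathbf n_k^T.$$

By (21),

$$x_{k+1}-x_k=\delta_k(1,-m_k-\sigma_k)^T,\qquad \sigma_k=m_{k+1}-m_k+\psi'(\xi_{k+1})/h_{k+1}.$$

This step is orthogonal to $g_{k+1}$. The number $\sigma_k$ has the sign of $\delta_k$, and $|\sigma_k|\le1/3$. Moreover,

$$H_k(x_{k+1}-x_k)=\delta_k(\psi''(\xi_k)\mathbf e-\sigma_k\mathbf n_k),$$

which equals $-(\sigma_k\delta_k/h_k)g_k$ provided that

$$\psi''(\xi_k)=-\sigma_k\psi'(\xi_k)/h_k.\tag{22}$$

The right side of (22) lies in $(0,\eta_k)$. By (ii), it equals $\psi''(\tilde\xi_k)$ for exactly one $\tilde\xi_k\in I_k$. This point depends continuously on $\xi_2,\dots,\xi_{k+1}$. Thus $(\xi_k)\mapsto(\tilde\xi_k)$ is a continuous self-map of $\prod I_k$ in the product topology.

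By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point. At a fixed point of our map, (22) holds for all $k$. Hence $H_k$ is positive definite, and every step is a positive multiple of the Newton direction.

By (21) and (v),

$$F(x_k)-F(x_{k+1})\ge\psi(\xi_k)-\psi(\xi_{k+1})+e_k+h_{k+1}\beta_k\ge cE_k,$$

whereas

$$-g_k^T(x_{k+1}-x_k)=\delta_k(h_k\sigma_k-\psi'(\xi_k))\le2E_k.$$

This proves (11). Finally, $9/16\le\|g_k\|^2\le2$ and $\|H_k\|\le2$. A unit vector $d\perp g_k$ satisfies

$$d^TH_kd\ge(\mathbf n_k^Td)^2=\psi'(\xi_k)^2/\|g_k\|^2\ge\eta_k^2/8,$$

and (20) follows. □

**Proof of Theorem 4.1.** We first explain how Lemma 4.1 yields a failing run. Let $\tilde F\in C^2$ be bounded below and agree with $F$ near each $x_k$. Take $R_0>\sup\|x_k-x_2\|$. Let $\chi$ be a $C^\infty$ convex function that vanishes on $(-\infty,R_0]$ and has $\chi'>0$ elsewhere. Then

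$$f_0(x)=\tilde F(x)+\chi(\|x-x_2\|)$$

has bounded level sets.

Choose a unit vector $\tau\perp g_2$, and put $x_1=x_2+3R_0\tau$. For large $M$, the vector $b=M\tau-f_0'(x_1)$ has a direction $\hat b=b/\|b\|$ with $\hat b^T\tau\ge2/3$. Define

$$f(x)=f_0(x)+\|b\|\,\chi(\hat b^T(x-x_2))/\chi'(\hat b^T(x_1-x_2)).$$

Then $g_1=M\tau$, so $-g_1$ points from $x_1$ to $x_2$. For large $M$, we have $f(x_1)>f(x_2)$, so the first step satisfies (11) after $c_2$ is reduced if necessary.

The added terms are nonnegative, convex, and $C^\infty$, and they vanish near each $x_k$, $k\ge2$. Since $g_k\perp s_{k-1}$ and $H_k$ is positive definite, (4) holds, and (3) is the Newton direction by (14). We thus have a failing run. Unless stated otherwise, we take $\tilde F=F$.

(a) Put

$$i(k)=\lfloor\log_4(1+r_k)\rfloor-3,\qquad j(k)=\max\{j_0,i(k)\},\qquad \eta_k=2^{-j(k)},$$

where $j_0$ is a large integer. Then $\sum_k4^{-\kappa(\mu)i(k)}<\infty$, and $16/\eta_k^2\le r_k$ for large $k$.

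If $\mu>2$, let $b_j=2^{-j/(\mu-1)}$. If $\mu=2$, let $b_j=2^{-j}W_j$, where $W_j\ge1$ increases to infinity so slowly that $W_{j+1}\le\frac32W_j$ and $\sum_k4^{-i(k)}W_{i(k)}<\infty$. In both cases, $b_{j+1}/b_j$ stays in a compact subinterval of $(0,1)$. By dominated convergence,

$$\sum_kb_{j(k)}2^{-j(k)}\to0\qquad\text{as }j_0\to\infty.\tag{23}$$

Define $S$ on $[0,1]$ by $S(0)=0$, $S(1)=1$, and $S'(s)$ proportional to $\exp(-1/[s(1-s)])$. Let $\phi=0$. Let $\psi$ be even, with $\psi(0)=0$,

$$\psi'(\xi)=2^{-j-1}\left[1+S\left(\frac{\xi-b_{j+1}}{b_j-b_{j+1}}\right)\right],\qquad b_{j+1}\le\xi\le b_j,\quad j\ge j_0,$$

and $\psi'=2^{-j_0}$ beyond $b_{j_0}$. This function is convex, and it is $C^\infty$ away from zero.

If $\mu=2$, then $\psi''=O(1/W_j)$ on $[b_{j+1},b_j]$, so $\psi\in C^2$. If $\mu=m+\nu>2$, then $\psi^{(i)}(\xi)=O(|\xi|^{\mu-i})$ as $\xi\to0$, for every $i\ge1$. Hence $\psi\in C^m$. The Hölder estimate for $\psi^{(m)}$ follows from the bound with $i=m+1$ when $|\xi-\xi'|\le|\xi|/2$, and from the bound with $i=m$ otherwise. Thus $F\in\mathcal F_\mu$.

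With $j=j(k)$, take

$$I_k=(-1)^k[(b_j+b_{j+1})/2,\ b_j].$$

On $[1/2,1]$, $S'$ decreases strictly from a value at least 1 to zero. Hence (i)–(iii) hold for large $j_0$. With $j'=j(k+1)$,

$$E_k\le(b_j+b_{j'})(2^{-j}+2^{-j'})\le2(b_j2^{-j}+b_{j'}2^{-j'}),$$

so (23) gives (iv). Points $\xi\in I_k$ and $\xi'\in I_{k+1}$ have opposite signs, and therefore

$$\begin{aligned}B_\psi(\xi,\xi')&\ge\psi(\xi)+\int_0^{|\xi'|}[\psi'(|\xi'|)-\psi'(s)]\,ds\\&\ge2^{-j-2}(b_{j+1}-b_{j+2})+2^{-j'-2}b_{j'+2}.\end{aligned}$$

This gives (v). Lemma 4.1 now proves (a).

(b) Let $N=1$ in the general case and $N=2$ in the convex case. Since $\alpha>(2N+1)/(N+1)$, we can choose

$$1/(2N+2)<\vartheta<\min\{1,\alpha/(4N+2)\}.$$

Let $Q$ be the even polynomial with $Q(0)=0$ and $Q''(s)=(1-s^2)^N$. Put

$$b_j=2^{-j},\qquad \varepsilon_j=2^{-\sqrt j},\qquad \zeta_j=\xi+1/j.$$

Take a $C^\infty$ function $\chi_0$, supported in $[-1,1]$ and equal to 1 on $[-1/2,1/2]$, and define

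$$\psi(\xi)=\sum_{j\ge j_0}\varepsilon_jb_j^{2N+2}Q(\zeta_j/b_j)\chi_0(8j^2\zeta_j).$$

The polynomials $b_j^{2N+2}Q(\zeta/b_j)$ have bounded coefficients, so the $i$th derivative of the $j$th term is $O(\varepsilon_jj^{2i})$. Hence $\psi\in C^\infty$.

For $N=1$, let $\phi=0$. For $N=2$, take a $C^\infty$ function $\chi_1\ge0$ that equals 1 for $1/2\le|s|\le1$ and vanishes for $|s|\le1/4$ and for $|s|\ge2$. Let $\phi(0)=\phi'(0)=0$ and

$$\phi''(\xi)=C\sum_{j\ge j_0}\varepsilon_jj^4\chi_1(8j^2\zeta_j).$$

Then $\phi\in C^\infty$. Since $Q''\ge0$ for $N=2$, a large constant $C$, independent of $j_0$, ensures that $\phi''\ge-2\psi''$.

Terms with different $j$ have disjoint supports. For large $j_0$, we have $|\psi|\le1/32$, $|\phi'|\le1/10$, and $b_j\le1/(64j^2)$ for $j\ge j_0$. Put

$$j=j(k)=j_0+\lfloor\vartheta\log_2\lfloor k/2\rfloor\rfloor,$$

$$I_k=-1/j+(-1)^k[b_j/2,b_j],\qquad \eta_k=\varepsilon_jb_j^{2N+1}Q'(1).$$

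On $[0,1]$, $Q'$ is concave and increasing, and $Q''$ decreases strictly to zero. This gives (i) and (ii). The difference $j(k+1)-j(k)$ is 0 for even $k$, and 0 or 1 for odd $k$. This gives (iii). We check (iv) and (v) for the two kinds of step.

If $j(k+1)=j$, then $m_{k+1}=m_k$ and

$$E_k=4b_j\eta_k=O(2^{-j_0}k^{-(2N+2)\vartheta}).$$

Since $Q$ is even and convex on $[-1,1]$, we have

$$B_\psi(\xi,\xi')\ge|\xi+1/j|\,|\psi'(\xi')|\ge b_j\eta_k/4.$$

The case $j(k+1)=j+1$ occurs once for each $j$. Here $D_k$ is of exact order $j^{-2}$, $\eta_k=O(\eta_{k+1})$, and $E_k=O(j^{-2})$. For large $j_0$,

$$B_\psi(\xi,\xi')\ge\eta_{k+1}(D_k/4-b_{j+1})\ge D_k\eta_{k+1}/8.$$

Since $\phi''$ vanishes within distance $1/(64j^2)$ of $\xi$, we also have

$$B_\phi(\xi,\xi')=\int_\xi^{\xi'}(s-\xi)\phi''(s)\,ds\ge|m_{k+1}-m_k|/(64j^2).$$

Thus (iv) and (v) hold for large $j_0$. As $\eta_k=k^{-(2N+1)\vartheta+o(1)}$, (20) gives $\rho_k\le k^\alpha$ for large $k$.

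It remains to obtain convexity when $N=2$. With $\mathbf n=(\phi',1)^T$,

$$F''=\mathbf n\mathbf n^T+(\psi''+h\phi'')\mathbf e\mathbf e^T,$$

which is positive semidefinite where $h\ge1/2$. Let $T$ be a nondecreasing convex $C^\infty$ function that is constant for $s\le3/16$ and equals $s$ for $s\ge7/32$. Take

$$\tilde F=T(\psi+\max\{h,0\}^2/2).$$

This function is constant near every point with $h\le1/2$. Hence it is $C^\infty$ and has a positive semidefinite Hessian everywhere. It agrees with $F$ near the iterates, where $F\ge1/4$. This proves (b).

(c) We prescribe derivatives along a symmetric sequence and then interpolate, as in Refs. 8 and 13. Let $\mathbf e$ now be the first coordinate vector of $R^3$. Take unit vectors $A,B\perp\mathbf e$ with $A^TB=1/2$. Let $J$ be the orthogonal involution that exchanges $A$ and $B$ and sends $\mathbf e$ to $-\mathbf e$.

Put $X(s)=\mathbf e+sA$ and $x_k=J^kX(2^{-k})$ for $k\ge2$. The steps into and out of $X(s)$ are

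$$P=X(s)-JX(2s)=2\mathbf e+s(A-2B),\qquad P_+=JX(s/2)-X(s)=-P-\tfrac32sB.$$

Define

$$G(s)=(1+s)[\|P\|^2B-(B^TP)P],\qquad U(s)=\int_0^sG(t)^TA\,dt.$$

Then

$$G^TP=0,\qquad G^TA=(1+s)(2+3s^2/2),\qquad G^TB=(1+s)(4+3s^2/4).$$

In particular, $U(s)\to\infty$ as $|s|\to\infty$. Define a symmetric matrix $H(s)$ by

$$HA=G'(s),\qquad P^THP=9s^2/8,\qquad P^THB=-3s/4,\qquad B^THB=1.$$

The basis $P,B,A$ has a constant nonzero determinant, so $H$ is a polynomial in $s$.

For $s>0$, $H$ is positive definite on $\operatorname{span}\{P,B\}=\operatorname{span}\{P,G\}$. Also, $P^THP_+=0$ and $G^TP_+<0$. By (14), the direction (3) formed from $G,H,P$ is a positive multiple of $P_+$. For $0<s\le1/4$,

$$U(s)-U(s/2)\ge s,\qquad -G^TP_+\le8s,\qquad \|G\|\ge4.\tag{24}$$

The polynomial defined by

$$f_+(X(s)+y)=U(s)+G(s)^Ty+y^TH(s)y/2,\qquad y\perp A,$$

has value $U$, gradient $G$, and Hessian $H$ on the line $X$. Take a polynomial $\omega$ such that $\omega-1$ has a triple zero at $1$ and $\omega$ has a triple zero at $-1$. Then

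$$f_0(x)=\omega(\mathbf e^Tx)f_+(x)+[1-\omega(\mathbf e^Tx)]f_+(Jx)$$

has these data on $X$, and their images under $J$ on $JX$.

Let $Z(x)$ be the product of the squared distances from $x$ to the two lines. Put $x_1=x_2-P(1/4)/2$, so that $Z(x_1)>0$, and let

$$f(x)=f_0(x)+Z(x)^2[\lambda(x)+\|x-x_1\|^{6m}],\qquad m=\deg f_0.$$

Choose the affine function $\lambda$ so that $f(x_1)>f(x_2)$ and $f'(x_1)=x_1-x_2$. The added term does not change the data on the lines. By (24), $(x_k)$ is a failing run.

Finally, let $\|x\|\to\infty$. Within distance $\|x\|^{-m}$ of either line, $f_0=U(s)+O(1)\to\infty$, and the added term is nonnegative. Elsewhere, $Z^2\ge\|x\|^{-4m}$, because the lines are at distance 2 from each other. The added term then grows at least like $\|x\|^{2m}$ and dominates $f_0$. Hence all level sets of $f$ are bounded. □

**Remark 4.1.** Two questions remain. For $\mu>4$, or $\mu>6$ in the convex case, we have found the best exponent, but we have not shown that divergence of the corresponding series is necessary for every sequence $r_k$. Also, we do not know whether Theorem 2.1(c) extends to convex analytic functions of three or more variables.

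## References

1. LIU, Y., and STOREY, C., *Efficient Generalized Conjugate Gradient Algorithms, Part 1: Theory*, Journal of Optimization Theory and Applications, Vol. 69, pp. 129–137, 1991.
2. DANIEL, J. W., *The Conjugate Gradient Method for Linear and Nonlinear Operator Equations*, SIAM Journal on Numerical Analysis, Vol. 4, pp. 10–26, 1967.
3. YUAN, Y., and STOER, J., *A Subspace Study on Conjugate Gradient Algorithms*, Zeitschrift für Angewandte Mathematik und Mechanik, Vol. 75, pp. 69–77, 1995.
4. DAI, Y. H., and KOU, C. X., *A Barzilai–Borwein Conjugate Gradient Method*, Science China Mathematics, Vol. 59, pp. 1511–1524, 2016.
5. ZHAO, T., LIU, H., and LIU, Z., *New Subspace Minimization Conjugate Gradient Methods Based on Regularization Model for Unconstrained Optimization*, arXiv:2004.01455, 2020.
6. LAPUCCI, M., LIUZZI, G., LUCIDI, S., PUCCI, D., and SCIANDRONE, M., *A Globally Convergent Gradient Method with Momentum*, arXiv:2403.17613, 2024.
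7. ZOUTENDIJK, G., *Nonlinear Programming, Computational Methods*, Integer and Nonlinear Programming, Edited by J. Abadie, North-Holland, Amsterdam, pp. 37–86, 1970.
8. MASCARENHAS, W. F., *On the Divergence of Line Search Methods*, Computational and Applied Mathematics, Vol. 26, pp. 129–169, 2007.
9. JARRE, F., and TOINT, P. L., *Simple Examples for the Failure of Newton's Method with Line Search for Strictly Convex Minimization*, Mathematical Programming, Vol. 158, pp. 23–34, 2016.
10. DAI, Y. H., HAN, J., LIU, G., SUN, D., YIN, H., and YUAN, Y., *Convergence Properties of Nonlinear Conjugate Gradient Methods*, SIAM Journal on Optimization, Vol. 10, pp. 345–358, 1999.
11. ŁOJASIEWICZ, S., *Ensembles Semi-Analytiques*, Institut des Hautes Études Scientifiques, Bures-sur-Yvette, 1965.
12. ABSIL, P. A., MAHONY, R., and ANDREWS, B., *Convergence of the Iterates of Descent Methods for Analytic Cost Functions*, SIAM Journal on Optimization, Vol. 16, pp. 531–547, 2005.
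13. DAI, Y. H., *A Perfect Example for the BFGS Method*, Mathematical Programming, Vol. 138, pp. 501–530, 2013.
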